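# Quadratic Regularization Is Optimal for Continual Linear Regression at Every Memory Budget

Claude

*Autonomous unpublished manuscript*

## Abstract

We study continual linear regression when the learner may carry only $B$ bits from one task to the next and is otherwise unrestricted. We prove that every such learner is matched, to any prescribed accuracy, by a generalized $\ell_2$-regularized estimator whose weight matrices never depend on the labels. For a fixed horizon, conditioning and accuracy, the conversion costs $O(p\log p)$ additional bits in dimension $p$, whatever the value of $B$. The result holds for a Gaussian parameter and Gaussian noise, and for arbitrary bounded designs that are independent or Markov across tasks. It reduces the trade-off between memory and risk, over all algorithms, to the quantization of a covariance matrix. We use the reduction to characterize the gap to joint training. For Gaussian designs, a gap of $\epsilon$ requires $\frac14p^2\log_2(1/\epsilon)+O(p^2)$ bits, and this many suffice. In a two-task limit we obtain the whole trade-off curve in closed form. The conversion also applies when the tasks have different true parameters.

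## 1 Introduction

A continual learner receives tasks one at a time and cannot keep all their data. It must therefore decide what to remember. Regularization-based methods keep an estimate and a matrix that describes its reliability (Kirkpatrick et al., 2017; Schwarz et al., 2018). Replay-based methods keep examples, projection-based methods keep subspaces, and expansion-based methods keep additional parameters. A basic question is which of these makes the best use of a given amount of memory.

For linear regression, Zhao et al. (2024) showed that generalized $\ell_2$-regularization (GR) matches an oracle trained on all tasks jointly. Their estimator stores a full $p\times p$ matrix, which is enough to hold a sufficient statistic. The cases of practical interest are those where this matrix does not fit. Li et al. (2025) described how the risk of GR grows as the rank of its matrix is reduced, and left open the corresponding question for replay and projection. Neither analysis says whether a different algorithm could do better with the same memory.

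There are two reasons why it might. First, a general learner can use the labels to decide what to store. Second, once part of an old design is forgotten, the posterior of the parameter becomes a mixture of Gaussians with different covariances, for which a quadratic penalty is generally suboptimal. We show that a few additional vectors of memory remove both advantages. Our contributions are as follows.

- We convert any $B$-bit learner into a GR estimator whose weights are computed from a label-free summary of $B+O(p\log p)$ bits. It is as accurate as the original learner, up to $\epsilon$, after every task and for every bounded quadratic loss (Theorem 4.2). No commutativity, isotropy or Gaussianity of the designs is assumed.
- We identify the optimal risk at every budget with the value of a quantization problem that involves only the designs (Corollary 4.3). For two tasks, the conversion holds on every fixed pair of designs in a given finite class (Corollary 4.4).
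- We show that the gap to the oracle equals the quantization error of the accumulated Fisher information, up to polynomial factors (Theorem 5.1). For Gaussian designs we obtain sharp constants (Corollaries 5.2 and 5.3).
- We extend the conversion to worst-case parameters and to jointly Gaussian task-dependent parameters. Zhao et al. (2024) left task-dependent parameters open.

### 1.1 Related Work

**Regularization in continual learning.** Besides the two papers above, Karpel et al. (2026) and Karpel and Soudry (2026) derive high-dimensional risks and optimal tuning for isotropic and diagonal penalties. All of these results optimize within a family of algorithms. We compare that family with every algorithm.

**Memory lower bounds.** Chen et al. (2022) prove memory lower bounds for continual PAC learning. Dagan et al. (2019) show that streaming least squares needs $\Omega(p^2)$ bits in the worst case. Memory–sample trade-offs are known for Gaussian regression (Sharan et al., 2019; OpenAI, 2026) and for several testing problems (Pensia et al., 2027). Xu (2027) determines, up to logarithmic factors, the memory needed to protect an old task under a low-rank update. These works give orders of magnitude for particular hard instances. To our knowledge, no earlier result identifies an optimal form of learner for general design distributions and all budgets.

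**Tools.** Our recursion (3) is a form of the coupled Riccati equations for Markov jump systems, whose optimality among linear filters is classical (Costa et al., 2005). It is also the moment-matching step of assumed density filtering (Opper, 1998; Manoel et al., 2017). What is new is the lower bound against nonlinear, label-dependent learners. Its proof combines Stein's characterization of the Gaussian (Stein, 1986) with the pinning argument of Montanari (2008) and Raghavendra and Tan (2012).

## 2 Continual Linear Regression with Bounded Memory

We write $|\cdot|$ for the Euclidean or Frobenius norm, $|v|_H^2=v^\top Hv$, and $\|\cdot\|_{\rm op}$ for the operator norm. For a random vector or matrix $V$, we put $\|V\|=(\mathbb E|V|^2)^{1/2}$. All random elements take values in standard Borel spaces.

**Data.** Task $t\in[T]$ consists of a context $\theta_t$ and labels $y_t$. The context determines a design $X_t\in\mathbb R^{n_t\times p}$ and may contain other information, such as a task identifier. The labels are

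$$y_t=X_tw_*+\varepsilon_t,\qquad w_*\sim\mathcal N(0,\tau^2I_p),\qquad \varepsilon_t\sim\mathcal N(0,\sigma^2I_{n_t}).\tag{1}$$

The parameter, the noise vectors and the sequence of contexts are mutually independent. We put

$$A_t=X_t^\top X_t/\sigma^2,\qquad h_t=X_t^\top y_t/\sigma^2,\qquad G_t=A_1+\dots+A_t .$$

**Learners.** A *$B$-bit learner* has states $M_t\in\{0,1\}^B$, with $M_0$ fixed. On task $t$ it computes an estimate $\hat w_t$ and the next state $M_t$ from $(M_{t-1},\theta_t,y_t)$ and fresh random coins. These maps are arbitrary measurable functions and may depend on the law of the data. Only the state carried between tasks is charged.

**Evaluation metric.** For a deterministic matrix $0\preceq W\preceq I$, the risk is

$$\mathcal L_W(\hat w)=\tfrac1p\,\mathbb E|\hat w-w_*|_W^2 .$$

The choice $W=I$ gives the estimation error, which we denote by $\mathcal L$. Taking $W$ proportional to the feature covariance of an old task gives the excess prediction error on that task.

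**Oracle estimator.** With all the data available, the best estimator is the posterior mean

$$\hat w^{\rm ORA}=(\tau^{-2}I+G_T)^{-1}(h_1+\dots+h_T).$$

Its estimation error is $\mathcal L^{\rm ORA}=\frac1p\mathbb E\operatorname{tr}(\tau^{-2}I+G_T)^{-1}$.

## 3 Learning Algorithms

A *$B$-bit summary* is a sequence $S_t\in\{0,1\}^B$ in which $S_0$ is fixed and $S_t$ is computed from $(S_{t-1},\theta_t)$ and fresh coins. A summary never sees a label.

> **Algorithm 1: Generalized $\ell_2$-regularization with a summary**
>
> **Initialization:** $\hat w_0^{\rm GR}=0$.
>
> **For each task $t\in[T]$:** compute a matrix $H_t\succ0$ from $(S_{t-1},\theta_t)$, set
> $$\hat w_t^{\rm GR}=\arg\min_w\Big\{\sigma^{-2}|X_tw-y_t|^2+|w-\hat w_{t-1}^{\rm GR}|_{H_t}^2\Big\},\tag{2}$$
> and keep $\hat w_t^{\rm GR}$ and $S_t$.

Up to the scaling of $H_t$, update (2) is that of Zhao et al. (2024). Continual ridge regression uses an empty summary. Diagonal, low-rank and sketched penalties summarize $G_t$ in the corresponding way.

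To every summary we attach the *harmonic weights* $H_t=P_t^{-1}$, where

$$P_1=\tau^2I,\qquad K_t=(P_t^{-1}+A_t)^{-1},\qquad P_{t+1}=\mathbb E[K_t\mid S_t,\theta_{t+1}].\tag{3}$$

Both $P_t$ and $K_t$ are functions of $(S_{t-1},\theta_t)$.

If the summary loses nothing, then $H_{t+1}=H_t+A_t$, which is the usual accumulation of Fisher information. In general $H_{t+1}$ is the conditional harmonic mean of $H_t+A_t$. By the operator Jensen inequality it lies below the conditional arithmetic mean. Thus imperfectly remembered information is discounted, much as it is by the decay factor of Schwarz et al. (2018).

## 4 Generalized $\ell_2$-Regularization Is Optimal at Every Budget

### 4.1 Assumptions

**Assumption 4.1 (Markov contexts).** The sequence $\theta_1,\dots,\theta_T$ is a Markov chain.

This covers independent tasks with arbitrary and different laws, as well as designs that drift from one task to the next. It is no restriction when $T=2$.

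**Assumption 4.2 (Bounded information).** There are constants $0\le\lambda_t\le\Lambda_t$ such that $\lambda_tI\preceq A_t\preceq\Lambda_tI$ almost surely.

We allow $\lambda_t=0$, so the tasks may be overparameterized, even jointly. Put $\mu_t=\tau^{-2}+\lambda_1+\dots+\lambda_t$. By rescaling $w_*$ and the designs, we normalize $\mu_1=1$, so that $\tau\ge1$. Define

$$\kappa=\tau^{-2}+\sum_{t=1}^T\Lambda_t,\qquad \rho_t=1+\frac{\Lambda_t}{\mu_t},\qquad \Gamma=\prod_{t=2}^T\rho_t .$$

We always have $\Gamma\le\min\{\kappa^{T-1},e^\kappa\}$. If $\lambda_t=\lambda>0$ and $\Lambda_t=\Lambda$ for all $t$, then $\Gamma\le T^{\Lambda/\lambda}$.

The risk of GR follows from a standard filtering calculation.

**Lemma 4.1 (Risk of GR).** *Suppose that Assumptions 4.1 and 4.2 hold, and fix a summary. With the harmonic weights,*
$$\mathcal L_W(\hat w_t^{\rm GR})=\tfrac1p\,\mathbb E\operatorname{tr}(WK_t).$$
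*No other weights for this summary, with square-integrable iterates, give a smaller risk.*

### 4.2 Main Results

For $\epsilon\in(0,1]$, define

$$R=\Big\lceil\frac{9\kappa\Gamma^2T^4}{\epsilon^2}\Big\rceil,\qquad N=\big\lceil\tau\sqrt{\kappa pR}\,\big\rceil,\qquad \Delta=Rp\,\big\lceil\log_2(2N^2+1)\big\rceil.\tag{4}$$

The overhead $\Delta$ is the cost of $R$ vectors at logarithmic precision. The number $R$ depends on neither $p$ nor $B$.

**Theorem 4.2 (Optimality of GR).** *Suppose that Assumptions 4.1 and 4.2 hold. For every $B\ge0$ and every $B$-bit learner, there is a $(B+\Delta)$-bit summary for which GR with the harmonic weights satisfies*

$$\mathcal L_W(\hat w_t^{\rm GR})\le\mathcal L_W(\hat w_t)+\epsilon.\tag{5}$$

*The same summary works for all $t\in[T]$, all $0\preceq W\preceq I$, and all estimates $\hat w_t$ computed from $(M_{t-1},\theta_t,y_t)$.*

Since (5) holds at all times and for all losses together, GR reproduces whatever balance between old and new tasks the original learner achieves. The proof has three steps.

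1. We enlarge the state of the learner by its posterior mean and fewer than $R$ posterior samples. Afterwards, revealing $w_*$ would say almost nothing more about the mean of $K_t$.
2. We show that this property forces the posterior to satisfy an approximate Gaussian integration-by-parts formula with covariance $K_t$. It follows that no estimate has risk much below $\frac1p\mathbb E\operatorname{tr}(WK_t)$.
3. We run the enlarged learner on simulated labels. This gives a summary with the same law of $K_t$, and GR attains the lower bound by Lemma 4.1.

The theorem determines the optimal risk. Fix $W$, and let

$$\mathcal L^*(B)=\inf_{B\text{-bit learners}}\mathcal L_W(\hat w_T),\qquad \mathcal Q(B)=\inf_{B\text{-bit summaries}}\tfrac1p\,\mathbb E\operatorname{tr}(WK_T).$$

The second problem involves no labels and no estimators.

**Corollary 4.3 (The memory–risk trade-off).** *Under Assumptions 4.1 and 4.2, for every $B$,*
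$$\mathcal Q(B+\Delta)-\epsilon\le\mathcal L^*(B),\qquad \mathcal L^*(B+\Delta)\le\mathcal Q(B)+\epsilon .$$

For two tasks, no distribution on the designs is needed.

**Corollary 4.4 (Fixed designs).** *Let $T=2$ and fix $W$. Let $\mathcal X$ be a finite set of pairs $(X_1,X_2)$ satisfying Assumption 4.2. For every $B$-bit learner there is a distribution over GR estimators with $(B+\Delta)$-bit summaries whose final risk is at most that of the learner plus $2\epsilon$, on every pair in $\mathcal X$.*

The estimator is drawn once, before any data arrive, and this draw is not charged as memory. The overhead does not depend on the size of $\mathcal X$, which may contain all admissible designs at a given numerical precision.

## 5 Connection Between Memory and Quantization

We now use the reduction to find how much memory is needed to approach the oracle. In this section $T\ge2$, the contexts are independent, $\tau=1$, $\lambda_t=0$ and $W=I$. Let

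$$\mathcal E(B)=\mathcal L^*(B)-\mathcal L^{\rm ORA},\qquad D(B)=\frac1p\min_{\#\mathcal C\le2^B}\mathbb E\min_{V\in\mathcal C}|G_{T-1}-V|^2 .$$

Thus $\mathcal E(B)$ is the smallest achievable gap to the oracle. The quantity $D(B)$ is the error of the best $B$-bit quantizer of the Fisher information of the old tasks.

**Theorem 5.1 (Gap to the oracle).** *Suppose that Assumption 4.2 holds and $\mathbb EA_T\succeq\nu I$. There is $\Delta'=O(\kappa^3\epsilon^{-2}p\log(2T\kappa p/\epsilon))$ such that, for every $B$,*
$$\mathcal E(B)\ge\nu\kappa^{-7}D(B+\Delta')-\epsilon,\qquad \mathcal E(B+\Delta')\le4T^2D(B)+\epsilon .$$

All factors here are polynomial in $T$ and $\kappa$. Up to these factors, some algorithm approaches the oracle with $B$ bits exactly when the Fisher information can be compressed to $B$ bits.

For Gaussian designs we obtain sharp constants. Fix $T$ and $L\ge1$, and suppose that

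$$X_t=U_t\Sigma_t^{1/2},\qquad L^{-1}I\preceq\Sigma_t\preceq LI,\qquad p/L\le n_t\le Lp,\qquad \sigma^2=p.$$

Here $U_t$ is a standard Gaussian matrix conditioned on $\|U_t\|_{\rm op}\le\sqrt{n_t}+2\sqrt p$, an event of probability at least $1-e^{-p/2}$. The matrices $\Sigma_t$ need not commute. The choice $\sigma^2=p$ keeps the signal-to-noise ratio of order one. Let $\bar P_t$ be the matrices (3) for the empty summary:

$$\bar P_1=I,\qquad \bar P_{t+1}=\mathbb E(\bar P_t^{-1}+A_t)^{-1}.$$

**Corollary 5.2 (Gaussian designs).** *In this model, the following hold as $p\to\infty$.*

*(i) If $B=o(p^2)$, then $\mathcal L^*(B)\ge\frac1p\operatorname{tr}\bar P_{T+1}-o(1)$. GR with the deterministic weights $\bar P_t^{-1}$ has risk exactly $\frac1p\operatorname{tr}\bar P_{T+1}$.*

*(ii) Suppose that $n_1+\dots+n_{T-1}>p$. Uniformly in $p^{-1/3}\le\epsilon\le1$, the least $B$ with $\mathcal E(B)\le\epsilon$ is*
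$$\tfrac14\,p^2\log_2(1/\epsilon)+O(p^2).$$

If every $\Sigma_t$ is a multiple of the identity, then so is every $\bar P_t$. In that case no learner with subquadratic memory improves asymptotically on tuned continual ridge regression.

For two large tasks the whole curve is explicit.

**Corollary 5.3 (An exact curve).** *Let $T=2$ and $n_1=n_2=\sigma^2=\alpha p$, where $\alpha$ is a large integer. Let the designs be standard Gaussian, conditioned on the events $\|A_t-I\|_{\rm op}\le5/\sqrt\alpha$, whose probabilities tend to one. For each $\beta>0$, both the lower and upper limits of $\mathcal E(\lfloor\beta p^2\rfloor)$ as $p\to\infty$ have the form*
$$\frac{16^{-\beta}+O(\alpha^{-1/2})}{54\,\alpha}.$$

## 6 Extensions

**Different true parameters.** Let task $t$ have its own parameter $w_t$, where $(w_1,\dots,w_T)$ is any centered jointly Gaussian family. Random walks, perturbations of a common parameter and unrelated tasks are all of this form. Write $w_t=\Phi_tu$ with $u\sim\mathcal N(0,I_d)$ and $d\le Tp$. This is model (1) for $u$, with designs $X_t\Phi_t$. The error in estimating $w_s$ is a quadratic loss in $u$ with matrix $\Phi_s^\top\Phi_s$.

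Theorem 4.2 therefore applies in dimension $d$. A single GR estimator of $u$ matches the given learner on every task $s$ at every time $t$. This includes forward transfer ($s\ge t$) and backward transfer ($s<t$).

**Worst-case parameters.** If $A_1\succeq I$, every $\tau\ge1$ is admissible, with $\lambda_1=1-\tau^{-2}$. Since $\tau$ enters $\Delta$ only logarithmically, the prior can then be removed.

**Corollary 6.1.** *In the setting of Theorem 4.2, suppose that the learner has estimation error at most $r_t$ after task $t$, for every fixed $w_*$ with $|w_*|\le2\tau\sqrt p$. Then some GR estimator with a $(B+\Delta)$-bit summary has error at most*
$$r_t+\epsilon+4\Gamma^2\tau^{-2}+O(\tau^2e^{-p/4})$$
*for every $t$ and every such $w_*$.*

**Dependent tasks.** Assumption 4.1 cannot simply be dropped. Take two tasks as in Corollary 5.2(ii), followed by a task with $X_3=0$ whose context reveals $X_1$ and $X_2$. A learner that stores a rounding of $h_1+h_2$ essentially recovers the oracle at time 3. GR has $\hat w_3^{\rm GR}=\hat w_2^{\rm GR}$. With an $o(p^2)$-bit summary, its gap stays bounded away from zero by Lemma 4.1 and by (13) and (14) below.

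## 7 Conclusion

In continual linear regression, the labels of old tasks need to be remembered only through one vector. The remaining memory is best spent on a summary of the designs, and quadratic regularization makes optimal use of that summary. The trade-off between memory and risk is therefore a quantization problem, which we solved in several Gaussian cases.

The results have three main limitations. They concern memory and not running time, and the optimal summary may be hard to compute. The overhead in Theorem 4.2 is polynomial in $T$ for uniformly well-conditioned tasks or bounded $\kappa$, but can be exponential in $T$ otherwise. Finally, the proof uses the Gaussian likelihood, and we make no claim about other losses.

## References

- Caffarelli, L. A. (2000). Monotonicity properties of optimal transportation and the FKG and related inequalities. *Comm. Math. Phys.* 214.
- Chen, X., Papadimitriou, C., and Peng, B. (2022). Memory bounds for continual learning. *FOCS*.
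- Costa, O. L. V., Fragoso, M. D., and Marques, R. P. (2005). *Discrete-Time Markov Jump Linear Systems*. Springer.
- Dagan, Y., Kur, G., and Shamir, O. (2019). Space lower bounds for linear prediction in the streaming model. *COLT*.
- Karpel, G., Moroshko, E., Levinstein, R., Meir, R., Soudry, D., and Evron, I. (2026). Optimal L2 regularization in high-dimensional continual linear regression. arXiv:2601.13844.
- Karpel, G. and Soudry, D. (2026). Optimal explicit and implicit regularization strengths in high-dimensional continual linear regression. arXiv:2610.20804.
- Kirkpatrick, J. et al. (2017). Overcoming catastrophic forgetting in neural networks. *PNAS* 114.
- Li, H., Wu, J., and Braverman, V. (2025). Memory-statistics tradeoff in continual learning with structural regularization. arXiv:2504.04039.
- Manoel, A., Krzakala, F., Tramel, E. W., and Zdeborová, L. (2017). Streaming Bayesian inference: theoretical limits and mini-batch approximate message-passing. arXiv:1706.00705.
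- Montanari, A. (2008). Estimating random variables from random sparse observations. *European Trans. Telecommunications* 19.
- OpenAI (2026). Memory and precision in noiseless Gaussian regression. Preprint, github.com/openai/math.
- Opper, M. (1998). A Bayesian approach to on-line learning. In *On-Line Learning in Neural Networks*. Cambridge University Press.
- Pensia, A., Gupta, D., Verchand, K. A., Sharan, V., and Vedantam, A. (2027). Memory-sample tradeoffs in high-dimensional statistics. arXiv:2612.42591.
- Raghavendra, P. and Tan, N. (2012). Approximating CSPs with global cardinality constraints using SDP hierarchies. *SODA*.
- Rogers, C. A. (1963). Covering a sphere with spheres. *Mathematika* 10.
- Schwarz, J. et al. (2018). Progress & compress: A scalable framework for continual learning. *ICML*.
- Sharan, V., Sidford, A., and Valiant, G. (2019). Memory-sample tradeoffs for linear regression with small error. *STOC*.
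- Stein, C. (1986). *Approximate Computation of Expectations*. IMS.
- Xu, P. (2027). Information required to preserve past learning. arXiv:2612.50215.
- Zhao, X., Wang, H., Huang, W., and Lin, W. (2024). A statistical theory of regularization-based continual learning. *ICML*. arXiv:2406.06213.

# Appendix

## A Proofs for Section 4

Write $w=w_*$ and $\zeta_t=X_t^\top\varepsilon_t/\sigma^2$. Then $h_t=A_tw+\zeta_t$, and $\zeta_t$ has covariance $A_t$ given the contexts. Let $F(P,A)=(P^{-1}+A)^{-1}$ and $J_t=K_tP_t^{-1}=I-K_tA_t$. Whatever variables are conditioned on in (3), induction gives

$$\kappa^{-1}I\preceq K_t,\ P_{t+1}\preceq\mu_t^{-1}I\preceq I,\qquad \|J_t\|_{\rm op}\le\rho_t.\tag{6}$$

Let $[v]$ round each coordinate of $v$ to the nearest point of $\{\tau j/N: j\in\mathbb Z,\ |j|\le N^2\}$. The error in coordinate $i$ is at most

$$\frac{\tau}{2N}+(|v_i|-\tau N)_+\le\frac{\tau}{2N}+\frac{v_i^2}{4\tau N}.$$

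Hence

$$\|v-[v]\|\le\tau\sqrt p/N\qquad\text{if }\mathbb Ev_i^4\le3\tau^4\text{ for all }i.\tag{7}$$

This applies to $w$ and, by Jensen's inequality, to every conditional expectation of $w$.

**Proof of Lemma 4.1.** The error $e_t=w-\hat w_t^{\rm GR}$ satisfies

$$e_t=(H_t+A_t)^{-1}(H_te_{t-1}-\zeta_t).$$

Let $P_t'$ and $K_t'$ be the second-moment matrices of $e_{t-1}$ and $e_t$ given $(S_{t-1},\theta_t)$. Then $P_1'=\tau^2I$ and

$$K_t'=(H_t+A_t)^{-1}(H_tP_t'H_t+A_t)(H_t+A_t)^{-1}.$$

The summary sees no labels and the contexts are Markov. So $(S_t,\theta_{t+1})$ is independent of $e_t$ given $(S_{t-1},\theta_t)$, which gives $P_{t+1}'=\mathbb E[K_t'\mid S_t,\theta_{t+1}]$. For $H_t=P_t^{-1}$, induction yields $P_t'=P_t$ and $K_t'=K_t$.

For general weights, the matrix

$$\begin{pmatrix}HPH&H\\H&P^{-1}\end{pmatrix}+\begin{pmatrix}A&A\\A&A\end{pmatrix}$$

is positive semidefinite. Its Schur complement gives $HPH+A\succeq(H+A)F(P,A)(H+A)$. Thus $P_t'\succeq P_t$ implies $K_t'\succeq K_t$, and hence $P_{t+1}'\succeq P_{t+1}$. ∎

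### A.1 Approximately Gaussian posteriors

Let $O$ be a random element, which we call an observation, and put $m_O=\mathbb E[w\mid O]$. A *test function* is a bounded measurable map $f(v,o)\in\mathbb R^p$ that is continuously differentiable in $v$ with bounded Jacobian $(\nabla f)_{ij}=\partial f_i/\partial v_j$. Inside expectations it is evaluated at $(w,O)$.

Let $V$ be a function of $O$ with $\kappa^{-1}I\preceq V\preceq I$. We call $(O,V)$ *$(a,b)$-Gaussian* if every test function satisfies

$$\big|\mathbb E[\langle w-m_O,f\rangle-\operatorname{tr}(V\nabla f)]\big|\le a\|f\|+b\|\nabla f\|.\tag{8}$$

If $w$ given $O$ is Gaussian with covariance $V$, integration by parts gives (8) with $a=b=0$.

**Lemma A.1 (Observing labels).** *Let $(O,P)$ be $(a,b)$-Gaussian. Let $X$ be a function of $O$ with $A=X^\top X/\sigma^2\preceq\kappa I$. Let $y=Xw+\varepsilon$, where $\varepsilon\sim\mathcal N(0,\sigma^2I)$ is independent of $(w,O)$. Put $K=F(P,A)$ and $J=KP^{-1}$, and suppose that $\|J\|_{\rm op}\le\rho$. Then $((O,y),K)$ is $(\rho(a+\sqrt\kappa\,b),\ \rho b)$-Gaussian.*

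*Proof.* Let $f(v,o,y)$ be a test function. Subtracting $\mathbb E[f\mid O,y]$ leaves the left side of (8) unchanged and does not increase the right side. So we may assume that $\mathbb E[f\mid O,y]=0$.

We may then replace $m_{(O,y)}$ in (8) by any integrable function of $(O,y)$. We choose $z=K(P^{-1}m_O+X^\top y/\sigma^2)$. With $\zeta=X^\top\varepsilon/\sigma^2$, it satisfies

$$w-z=J(w-m_O)-K\zeta .$$

Let $\varphi$ be the density of $\varepsilon$, and define

$$g(v,o)=J^\top\int f(v,o,y)\,\varphi(y-Xv)\,dy .$$

Differentiation under the integral shows that $g$ is a test function. No smoothness of $f$ in $y$ is needed. At $(w,O)$ we have

$$g=J^\top\mathbb E[f\mid w,O],\qquad \nabla g=J^\top\mathbb E[\nabla f+f\zeta^\top\mid w,O].$$

Since $PJ^\top=K$, it follows that

$$\mathbb E\langle w-z,f\rangle=\mathbb E\langle w-m_O,g\rangle-\mathbb E\langle\zeta,Kf\rangle,$$

$$\mathbb E\operatorname{tr}(K\nabla f)=\mathbb E\operatorname{tr}(P\nabla g)-\mathbb E\langle\zeta,Kf\rangle .$$

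The noise terms cancel on subtraction. So the left side of (8) for $f$ equals that for $g$, which is at most $a\|g\|+b\|\nabla g\|$.

Clearly $\|g\|\le\rho\|f\|$. For a unit vector $u$, the Cauchy–Schwarz inequality gives

$$\mathbb E[f_i\langle\zeta,u\rangle\mid w,O]^2\le\kappa\,\mathbb E[f_i^2\mid w,O].$$

Maximizing over $u$ and summing over $i$ yields $\|\mathbb E[f\zeta^\top\mid w,O]\|\le\sqrt\kappa\|f\|$. Hence $\|\nabla g\|\le\rho(\|\nabla f\|+\sqrt\kappa\|f\|)$. ∎

**Lemma A.2 (Discarding information).** *Let $(O,K)$ be $(a,b)$-Gaussian. Let $O'$ be independent of $w$ given $O$, and put $P=\mathbb E[K\mid O']$. Then $(O',P)$ is $(a',b')$-Gaussian with*
$$a'=a+\|m_O-m_{O'}\|,\qquad b'=b+\|\mathbb E[K\mid O',w]-P\|.$$

*Proof.* Given a test function $f(v,o')$, apply (8) to

$$\bar f(v,o)=\int f(v,o')\,\mathbb P(O'\in do'\mid O=o).$$

By conditional independence and Jensen's inequality,

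$$\big|\mathbb E[\langle w-m_O,f\rangle-\operatorname{tr}(K\nabla f)]\big|\le a\|f\|+b\|\nabla f\| .$$

Since $\nabla f$ is a function of $(w,O')$, we may replace $K$ here by $\mathbb E[K\mid O',w]$. Two applications of Cauchy–Schwarz finish the proof. ∎

**Lemma A.3 (Risk).** *Let $(O,K)$ be $(\delta\sqrt p,\delta\sqrt p)$-Gaussian with $\delta\le1$. For every $0\preceq W\preceq I$, every estimate computed from $O$ and independent coins satisfies*
$$\mathcal L_W(\hat w)\ge\tfrac1p\mathbb E\operatorname{tr}(WK)-3\delta.$$

*Proof.* The posterior mean minimizes $\mathcal L_W$, so we take $\hat w=m_O$. Inequality (8) extends to $f=W(v-m_O)$: apply it to $k\tanh(f/k)$, taken coordinatewise, and let $k\to\infty$. With $x=\|w-m_O\|$, this gives

$$\big|\mathbb E|w-m_O|_W^2-\mathbb E\operatorname{tr}(WK)\big|\le\delta\sqrt p\,(x+\sqrt p).$$

For $W=I$ we get $x^2-p\le\delta\sqrt p\,(x+\sqrt p)$, so $x\le(1+\delta)\sqrt p$. The right side above is therefore at most $3\delta p$. ∎

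### A.2 Proof of Theorem 4.2

Put $\eta=\sqrt{p/R}$.

**Step 1: Enlarging the learner.** We construct states $Z_t$ that contain $M_t$, starting from $Z_0=M_0$. Put

$$O_t=(Z_{t-1},\theta_t,y_t),\qquad O_t'=(Z_t,\theta_{t+1}),\qquad m_t=\mathbb E[w\mid O_t].$$

Define $P_t$ and $K_t$ by (3) with $Z_t$ in place of $S_t$.

Suppose that $t<T$ and $Z_{t-1}$ has been constructed. Then $K_t$ is already defined and is a function of $O_t$. Compute $M_t$ as the learner does. Using fresh coins, draw $w^1,\dots,w^R$ independently from the law of $w$ given $O_t$. By Assumption 4.1, the variables $w,w^1,\dots,w^R,M_t,\theta_{t+1}$ are independent given $O_t$.

For $0\le r\le R$, let

$$\mathcal F_r=\sigma\big(M_t,[m_t],\theta_{t+1},[w^1],\dots,[w^r]\big).$$

The martingale $\mathbb E[K_t\mid\mathcal F_r]$ has orthogonal increments, and $|K_t|^2\le p$. So there is a deterministic $r<R$ with

$$\|\mathbb E[K_t\mid\mathcal F_{r+1}]-\mathbb E[K_t\mid\mathcal F_r]\|\le\eta .$$

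Set $Z_t=(M_t,[m_t],[w^1],\dots,[w^r])$. This state has at most $B+\Delta$ bits, and $\mathcal F_r=\sigma(O_t')$. Exchanging $w^{r+1}$ with $w$ does not change the joint law with $(K_t,O_t')$. Therefore

$$\|\mathbb E[K_t\mid O_t',[w]]-P_{t+1}\|\le\eta.\tag{9}$$

We next replace $[w]$ by $w$. Let $\mathcal D$ denote all contexts and labels, and let $\mathbb P_v$ be its law when $w=v$. The pair $(K_t,O_t')$ is computed from $\mathcal D$ and independent coins. The chain rule and data processing for mutual information give

$$I(w;K_t\mid O_t',[w])\le I(w;\mathcal D\mid[w])\le\mathbb E\,{\rm KL}(\mathbb P_w\,\|\,\mathbb P_{[w]}).$$

By (7), the right side is

$$\tfrac12\,\mathbb E|w-[w]|_{G_T}^2\le\frac{\kappa\tau^2p}{2N^2}.$$

Pinsker's inequality and $|K_t|^2\le p$ now imply

$$\|\mathbb E[K_t\mid O_t',w]-\mathbb E[K_t\mid O_t',[w]]\|^2\le2p\cdot\frac{\kappa\tau^2p}{2N^2}\le\eta^2 .$$

Also $m_{O_t'}=\mathbb E[m_t\mid O_t']$, and $[m_t]$ is a function of $O_t'$. Hence $\|m_t-m_{O_t'}\|\le\|m_t-[m_t]\|$. Combining these facts with (7) and (9),

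$$\|m_t-m_{O_t'}\|\le\eta,\qquad \|\mathbb E[K_t\mid O_t',w]-P_{t+1}\|\le2\eta.\tag{10}$$

**Step 2: The lower bound.** Given $O_1$, the parameter is Gaussian with covariance $K_1$. So $(O_1,K_1)$ is $(a_1,b_1)$-Gaussian with $a_1=b_1=0$.

Suppose that $(O_t,K_t)$ is $(a_t,b_t)$-Gaussian. By Lemma A.2 and (10), the pair $(O_t',P_{t+1})$ is $(a_t+\eta,b_t+2\eta)$-Gaussian. Since $O_{t+1}=(O_t',y_{t+1})$, Lemma A.1 allows us to take

$$b_{t+1}=\rho_{t+1}(b_t+2\eta),\qquad a_{t+1}=\rho_{t+1}\big(a_t+\eta+\sqrt\kappa\,(b_t+2\eta)\big).$$

With $\Gamma_t=\rho_2\cdots\rho_t\ge1$, induction gives

$$b_t\le2(t-1)\Gamma_t\eta,\qquad a_t\le(t^2-1)\sqrt\kappa\,\Gamma_t\eta .$$

By (4), both are at most $T^2\sqrt\kappa\,\Gamma\eta\le\epsilon\sqrt p/3$. The triple $(M_{t-1},\theta_t,y_t)$ is a function of $O_t$, so Lemma A.3 yields

$$\mathcal L_W(\hat w_t)\ge\tfrac1p\,\mathbb E\operatorname{tr}(WK_t)-\epsilon.\tag{11}$$

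**Step 3: Removing the labels.** Let $\pi_t(\cdot\mid z,\theta)$ be the conditional law of $Z_t$ given $Z_{t-1}=z$ and $\theta_t=\theta$. Define a summary by $S_0=Z_0$ and $S_t\sim\pi_t(\cdot\mid S_{t-1},\theta_t)$. The last state $S_T$ is never used.

Suppose that $(S_{t-1},\theta_t)$ has the law of $(Z_{t-1},\theta_t)$, as it does for $t=1$. Then the definition of $\pi_t$ and the Markov property give

$$(S_{t-1},\theta_t,S_t,\theta_{t+1})\overset{d}{=}(Z_{t-1},\theta_t,Z_t,\theta_{t+1}).$$

By induction this holds for all $t<T$. Recursion (3) depends only on these laws, so $K_t$ has the same law for the summary as for the enlarged learner. By Lemma 4.1, GR with this summary has risk exactly $\frac1p\mathbb E\operatorname{tr}(WK_t)$. Together with (11), this proves (5). ∎

### A.3 Proofs of the corollaries

**Proof of Corollary 4.3.** The first inequality follows from Theorem 4.2 and Lemma 4.1. For the second, take GR with the harmonic weights, and round its estimate between tasks with $N^3$ in place of $N$. This costs at most $3p\lceil\log_2(2N^2+1)\rceil\le\Delta$ bits.

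Condition on the contexts and the summary. In the recursion $e_t=J_te_{t-1}-K_t\zeta_t$, the vectors $e_1$ and $K_t\zeta_t$ have covariance at most $I$. So each coordinate of the exact iterate is centered Gaussian with standard deviation at most $\tau+T\Gamma\le2\tau T\Gamma$.

Rounding consists of clipping, which is 1-Lipschitz, followed by a move of at most $\tau/(2N^3)$ per coordinate. Let $u_t$ be the $\|\cdot\|$-distance between the estimates of the rounded and exact algorithms. The clipping bound used for (7) gives

$$u_1=0,\qquad u_{t+1}\le\rho_{t+1}\big(u_t+3\tau T^2\Gamma^2\sqrt p/N^3\big).$$

Since $N\ge3\tau T\Gamma/\epsilon$, we get $u_T\le\epsilon\sqrt p/9$. The exact risk is at most 1, so rounding increases it by at most $\epsilon$. ∎

**Proof of Corollary 4.4.** Discard the pairs on which the learner has infinite risk. To each GR estimator with a $(B+\Delta)$-bit summary, associate the vector in $\mathbb R^{\mathcal X}$ of its risks minus those of the learner.

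Suppose that the convex hull of these vectors misses the open set $\{v:\max_xv_x<2\epsilon\}$. A separating hyperplane then gives a probability distribution on $\mathcal X$ under which every such GR estimator is worse than the learner by at least $2\epsilon$. Any two contexts form a Markov chain, so this contradicts Theorem 4.2. ∎

## B Proofs for Section 5

For $P,\Pi\succ0$ and $A\succeq0$, put $J=(I+PA)^{-1}$. The resolvent identity gives

$$F(\Pi,A)-F(P,A)=J(\Pi-P)(I+A\Pi)^{-1},$$

$$J^\top-(I+A\Pi)^{-1}=(I+A\Pi)^{-1}A(\Pi-P)J^\top .$$

Now let $\Pi=(I+G_{T-1})^{-1}$, $A=A_T$ and $P=\mathbb E[\Pi\mid S]$, where $S$ is computed from the first $T-1$ contexts and coins. Then $\mathbb E[J(\Pi-P)J^\top]=0$, and the two identities give

$$\tfrac1p\mathbb E\operatorname{tr}F(P,A)-\mathcal L^{\rm ORA}=\tfrac1p\mathbb E\operatorname{tr}\big[J(\Pi-P)(I+A\Pi)^{-1}A(\Pi-P)J^\top\big].\tag{12}$$

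**Proof of Theorem 5.1.** *Lower bound.* Merge the first $T-1$ tasks into one. A $B$-bit learner remains a $B$-bit learner for this two-task problem, which has the same $\kappa$ and has $\Gamma\le\kappa$. By Theorem 4.2 and Lemma 4.1, its gap is at least the right side of (12) minus $\epsilon$, for some $S$ with $B'=B+\Delta'$ bits.

We use three bounds:

- $(I+A\Pi)^{-1}A=A^{1/2}(I+A^{1/2}\Pi A^{1/2})^{-1}A^{1/2}\succeq A/\kappa$;
- $\|J^{-1}\|_{\rm op}\le\kappa$;
- $|\Pi^{-1}-P^{-1}|\le\kappa^2|\Pi-P|$.

Since $A$ is independent of $(\Pi,P)$, the right side of (12) is at least

$$\frac{\nu}{\kappa^3p}\|\Pi-P\|^2\ge\frac{\nu}{\kappa^7p}\|G_{T-1}-(P^{-1}-I)\|^2\ge\nu\kappa^{-7}D(B').\tag{13}$$

*Upper bound.* For $t<T$, the matrix $G_t$ has a $B$-bit quantizer with mean squared error at most $pD(B)$. To see this, condition on the independent matrix $G_{T-1}-G_t$ and translate the optimal codebook for $G_{T-1}$.

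Start with $\tilde G_1=A_1$, and after task $t$ store the cell of $\tilde G_t$. On the next task, draw $G_t'$ from the law of $G_t$ conditioned on that cell, and set $\tilde G_{t+1}=G_t'+A_{t+1}$. By induction, $\tilde G_t$ has the law of $G_t$. Given the cell, $\tilde G_t$ and $G_t'$ are independent with the same law, so $\|G_t'-\tilde G_t\|^2\le2pD(B)$. Telescoping gives

$$\|\tilde G_T-G_T\|\le T\sqrt{2pD(B)} .$$

Also keep the running sum of the $h_t$, and output $\hat w=(I+\tilde G_T)^{-1}\sum_th_t$. Then

$$\hat w-\hat w^{\rm ORA}=(I+\tilde G_T)^{-1}(G_T-\tilde G_T)\,\hat w^{\rm ORA}.$$

Given the contexts and coins, $\hat w^{\rm ORA}$ is centered with covariance at most $I$. Hence $\|\hat w-\hat w^{\rm ORA}\|\le T\sqrt{2pD(B)}$.

To store the sum, round each $h_t$ as in (7), with $\kappa$ in place of $\tau$ and $\lceil2T\kappa/\sqrt\epsilon\rceil$ in place of $N$. The sum then takes $O(p\log(2T\kappa/\epsilon))$ bits, and the output moves by at most $\sqrt{\epsilon p}/2$ in $\|\cdot\|$. The gap equals $\|\hat w-\hat w^{\rm ORA}\|^2/p$, so it is at most $4T^2D(B)+\epsilon$. ∎

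Below, $q=p(p+1)/2$ is the dimension of the space of symmetric matrices.

**Proof of Corollary 5.2.** Constants may depend on $T$ and $L$. Here $\kappa=O(1)$. By rotation invariance of $U_T$, the matrix $\mathbb EA_T$ is bounded below by a constant multiple of $I$ for large $p$.

(i) Put $\bar K_t=F(\bar P_t,A_t)$. On the convex set to which $U_t$ is conditioned, $\bar K_t$ is a $(C/\sqrt p)$-Lipschitz function of $U_t$. A standard Gaussian measure conditioned on a convex set is a 1-Lipschitz image of the standard Gaussian measure (Caffarelli, 2000). So for $|V|=1$, the variable $\langle V,\bar K_t-\bar P_{t+1}\rangle$ is sub-Gaussian with variance proxy $C/p$.

Applying Jensen's inequality to its exponential shows that every event $E$ satisfies

$$\big|\mathbb E[\bar K_t\mid E]-\bar P_{t+1}\big|^2\le\frac Cp\log\frac1{\mathbb P(E)} .$$

For a $B'$-bit summary, averaging over the values of $S_t$ gives $\|\mathbb E[\bar K_t\mid S_t]-\bar P_{t+1}\|^2\le CB'/p$. The first identity of this appendix gives $|K_t-\bar K_t|\le\kappa^2|P_t-\bar P_t|$. Since $P_{t+1}=\mathbb E[K_t\mid S_t]$ for independent contexts,

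$$\|P_{t+1}-\bar P_{t+1}\|\le\kappa^2\|P_t-\bar P_t\|+C\sqrt{B'/p}.$$

It follows that $\mathcal Q(B')\ge\frac1p\operatorname{tr}\bar P_{T+1}-C\sqrt{B'}/p$. Apply Corollary 4.3 with $B'=B+\Delta$, let $p\to\infty$, and then let $\epsilon\to0$. The risk of the deterministic weights is given by Lemma 4.1.

(ii) We show that

$$C^{-1}2^{-2B/q}\le D(B)\le9\kappa^22^{-2B/q}.\tag{14}$$

For the upper bound, note that $|G_{T-1}|\le\kappa\sqrt p$. For $s\le\kappa$, this ball is covered by $(3\kappa/s)^q$ balls of radius $s\sqrt p$.

For the lower bound, a standard Wishart matrix with $p+1$ degrees of freedom has density

$$\frac{e^{-\operatorname{tr}V/2}}{2^q\,\pi^{p(p-1)/4}\prod_{j=1}^p\big(\frac{j-1}2\big)!}\le(C/p)^{q/2}$$

on the positive definite cone, by Stirling's formula. Before conditioning, the density of each row of each design is at most $L^p$ times that of $\mathcal N(0,LI)$. So the contribution of any $p+1$ rows to $G_{T-1}$ has density at most $(Cp)^{q/2}$. Adding the other, independent rows preserves this bound, and conditioning at most doubles it for large $p$.

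A ball of radius $s\sqrt p$ has volume at most $(2\pi es^2p/q)^{q/2}$. Its probability is therefore at most $(Cs)^q$. With $s=2^{-(B+1)/q}/C$, any $2^B$ such balls have total probability at most $1/2$. Thus $D(B)\ge s^2/2$, which proves (14).

For $\epsilon\ge p^{-1/3}$ we have $\Delta'=o(p^2)$. Theorem 5.1, applied with accuracy $\epsilon/2$, and (14) show that the least budget is $\frac q2\log_2(1/\epsilon)+O(p^2)$. ∎

**Proof of Corollary 5.3.** Put $Y=\sqrt\alpha\,(A_1-I)$. Then $\|Y\|_{\rm op}\le5$, and $|Y|^2/p\to1$ in probability by the Marchenko–Pastur law. In operator norm,

$$\Pi=\tfrac12I-\tfrac1{4\sqrt\alpha}Y+O(\alpha^{-1}).$$

Both $J$ and $(I+A\Pi)^{-1}A$ equal $\frac23I+O(\alpha^{-1/2})$. Since $(\frac23)^3/16=\frac1{54}$, identity (12) gives

$$\mathcal Q(B)-\mathcal L^{\rm ORA}=\frac{D_Y(B)+O(\alpha^{-1/2})}{54\,\alpha},\qquad D_Y(B)=\inf_S\tfrac1p\|Y-\mathbb E[Y\mid S]\|^2,$$

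where $S$ has $B$ bits. By Corollary 4.3, it suffices to show that $D_Y(B)=16^{-\beta}+O(\alpha^{-1/2})+o(1)$ whenever $B/p^2\to\beta$.

For fixed $r>1$, a ball of radius $r$ in $\mathbb R^q$ is covered by $r^qe^{o(q)}$ unit balls (Rogers, 1963). Taking $r$ just below $4^\beta$ gives $D_Y(B)\le16^{-\beta}+o(1)$.

For the converse, the density of $A_1$ on its support is proportional to $\det(A_1)^{(n_1-p-1)/2}e^{-n_1\operatorname{tr}A_1/2}$. By Taylor expansion, the density of $Y$ on $\{\|Y\|_{\rm op}\le5\}$ is proportional to

$$\exp\big(-\tfrac p4|Y|^2+O(p^2\alpha^{-1/2})\big).$$

The density proportional to $e^{-p|Y|^2/4}$ is that of the Gaussian orthogonal ensemble. It has variance $2/p$ in each of $q$ orthonormal coordinates, and it gives $\{\|Y\|_{\rm op}\le5\}$ probability tending to one. So the relative entropy of $Y$ with respect to this ensemble is $O(p^2\alpha^{-1/2})$.

Since $\mathbb E|Y|^2=p+o(p)$, the differential entropy of $Y$ is at least

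$$\tfrac q2\log(4\pi e/p)-O(p^2\alpha^{-1/2})-o(p^2).$$

Conditioning on $S$ lowers the entropy by at most $B\log2$. If $\|Y-\mathbb E[Y\mid S]\|^2=pd$, the conditional entropy is at most $\frac q2\log(2\pi e\,pd/q)$. Comparing the two bounds gives $d\ge16^{-\beta}e^{-O(\alpha^{-1/2})}-o(1)$. ∎

## C Proof for Section 6

**Proof of Corollary 6.1.** Project the estimates of the learner onto the ball of radius $2\tau\sqrt p$. This does not increase the error for $w_*$ in the ball. Under the prior in (1), $w_*$ lies outside the ball with probability at most $e^{-p/2}$, and there the squared error is at most $4|w_*|^2$. By Cauchy–Schwarz, the projected learner has $\mathcal L(\hat w_t)\le r_t+O(\tau^2e^{-p/4})$.

Apply Theorem 4.2 to this learner. The error of the resulting GR estimator is

$$\tau^{-2}J_t\cdots J_2K_1w_*+\xi_t ,$$

where $\xi_t$ does not depend on $w_*$ and has mean zero given the contexts and the summary. Hence $\|\xi_t\|^2/p$ is at most the risk of GR under the prior. On the ball, the first term contributes at most $4\Gamma^2\tau^{-2}$ to the risk, by (6). Adding the two contributions proves the claim. ∎
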